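# The Sharp Worst-Case Rate of the Exact Outer Loop in Policy Optimization for Risk-Sensitive LQG Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to an absolute constant, the worst-case time constant of the outer loop of dual-loop policy optimization for discrete-time risk-sensitive linear quadratic Gaussian control. Policy evaluation is exact and the weights are positive definite. Suppose that the plant has $n$ states and that the initial controller has $\mathcal H_\infty$ norm below $\rho\gamma$, where $\gamma$ is the design level and $0<\rho<1$. Put $\Gamma=\cosh((2n-1)\operatorname{artanh}\rho)$. We prove that relative accuracy $\varepsilon$ is reached within $O(\Gamma[1+\log(\kappa/\varepsilon)+n\log\Gamma])$ iterations, where $\kappa$ is a condition number. Conversely, we construct plants with one control input, one disturbance input and condition number at most $\kappa$ that need $(1/4-o(1))\Gamma\log\kappa$ iterations as $\kappa\to\infty$ with $n$ and $\rho$ fixed. For every fixed robustness margin, the worst-case time constant is therefore exponential in the state dimension. For $\rho=1/2$, it is of order $3^n$.

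**Index Terms:** policy optimization, risk-sensitive LQG, zero-sum dynamic games, iteration complexity.

## I. Introduction

Policy optimization (PO) improves a feedback law directly and underlies many reinforcement learning algorithms. Each update requires an evaluation of the current policy, so the number of updates is a basic measure of cost. For the linear quadratic regulator (LQR), the Gauss–Newton form of PO is the policy iteration of Kleinman [1] and Hewer [2], which converges globally and is eventually quadratic. Guo and Lancaster [3] studied the critical case, where the limiting closed loop has eigenvalues on the stability boundary. For the simplest such degeneracy, they identified the linear rate $1/2$.

Risk-sensitive linear quadratic Gaussian (LQG) control [4] adds a guarantee against model mismatch, through its equivalence with an $\mathcal H_\infty$-constrained design and a zero-sum game [5], [6]. Zhang, Hu and Başar [7] proved that Gauss–Newton PO preserves the $\mathcal H_\infty$ constraint and converges at a globally sublinear and locally quadratic rate. Cui, Başar and Jiang [8] used this iteration as the outer loop of a dual-loop algorithm. Their Theorem 1 states the global linear estimate
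$$\operatorname{Tr}(P_{i+1}-P^*)\le\alpha(h)\operatorname{Tr}(P_i-P^*),\tag{1}$$
where $\alpha(h)<1$ depends on the plant and on a bound $h$ for the initial cost gap. Continuous-time counterparts appear in [9]. Lanzon *et al.* [10] proved global and locally quadratic convergence of a recursion in which the players exchange roles, and Pai *et al.* [11] recently analyzed the landscape of the two-channel problem.

The constant in (1) comes from a compactness argument and is not explicit. To our knowledge, no matching upper and lower bounds for the rate were available.

### A. Contributions

One might hope that an initial controller with a comfortable robustness margin makes the outer loop about as fast as LQR policy iteration. We show that this is false and find the correct rate. If the initial $\mathcal H_\infty$ norm is below $\rho\gamma$, the governing quantity is
$$\Gamma=\Gamma_n(\rho):=\cosh\big((2n-1)\operatorname{artanh}\rho\big)\ \ge\ \frac12\Big(\frac{1+\rho}{1-\rho}\Big)^{n-1/2}.\tag{2}$$
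For exact evaluation and positive definite weights, we establish three results.

1. For every plant, the outer loop converges globally with time constant at most $3\Gamma$ and an explicit prefactor (Theorem 1).
2. No constant below $\Gamma/(\Gamma+1)$ works in (1) for all plants. Asymptotically in the condition number $\kappa$, the worst-case iteration count lies between $\frac14\Gamma\log\kappa$ and $9\Gamma\log\kappa$ (Theorem 2 and Corollary 1).
3. The margin of the initial controller cannot be replaced by the best achievable margin. Under that weaker hypothesis, scalar plants can require a power of $\kappa$ iterations (Proposition 1).

Several tools are classical. Recentring a game at its saddle point is standard in $\mathcal H_\infty$ theory [12]. Our potential function is suggested by the cross-ratio invariance of Riccati equations [13], and the constant (2) comes from Chebyshev extrapolation [14]. The example uses widely separated poles, a device familiar from Hankel-norm error bounds [15]. Its local analysis separates a critical direction from the others, as in [3].

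### B. Organization of the Paper

Section II formulates the problem. Sections III and IV state the upper and lower bounds, Section V gives examples, and Section VI concludes. The theorems are proved in Appendices A–C.

### C. Notations

We write $|x|$ for the Euclidean norm, $x^\dagger$ for the conjugate transpose, and $|x|_P^2=x^\dagger Px$. The spectral norm is $\|\cdot\|$, and $\preceq$ is the semidefinite order. The $k$th coordinate vector is $e_k$. A matrix is stable if its eigenvalues lie in the open unit disc. Logarithms are natural.

## II. Preliminaries

### A. Risk-Sensitive Control and the Dynamic Game

Consider
$$x_{t+1}=Ax_t+Bu_t+Dw_t,\qquad y_t=\begin{bmatrix}Q^{1/2}x_t\\R^{1/2}u_t\end{bmatrix},$$
with $x_t\in\mathbb R^n$, $Q\succ0$ and $R\succ0$. The dimensions of $u$ and $w$ are arbitrary. Let $\mathcal T(K)$ be the transfer function from $w$ to $y$ under $u=-Kx$. The admissible set is
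$$\mathcal W=\{K:\ A-BK\text{ is stable},\ \|\mathcal T(K)\|_{\mathcal H_\infty}<\gamma\}.$$

Replacing $(B,D,K)$ by $(BR^{-1/2},D/\gamma,R^{1/2}K)$ leaves all cost matrices unchanged. **We therefore take $R=I$ and $\gamma=1$ throughout.** For symmetric $P$ with $D^TPD\prec I$, let
$$U(P)=P+PD(I-D^TPD)^{-1}D^TP.$$

We use the following standard facts [6], [7]. For $K\in\mathcal W$, the cost matrix defined by
$$|x_0|^2_{P_K}=\sup_{w\in\ell_2}\sum_{t\ge0}\big(|y_t|^2-|w_t|^2\big)\tag{3}$$
satisfies $D^TP_KD\prec I$ and
$$P_K=Q+K^TK+(A-BK)^TU(P_K)(A-BK).$$
If $\mathcal W$ is nonempty, the risk-sensitive optimal gain $K^*$ belongs to $\mathcal W$. Its cost matrix $P^*$ satisfies $Q\preceq P^*\preceq P_K$ for every $K\in\mathcal W$. Moreover, $K^*=(I+B^TU^*B)^{-1}B^TU^*A$, where $U^*=U(P^*)$.

### B. The Outer Loop

With $P_i=P_{K_i}$ and $U_i=U(P_i)$, the exact outer loop is
$$P_i=Q+K_i^TK_i+(A-BK_i)^TU_i(A-BK_i),\tag{4a}$$
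$$K_{i+1}=(I+B^TU_iB)^{-1}B^TU_iA.\tag{4b}$$
If $K_1\in\mathcal W$, then every $K_i$ is admissible and $P_1\succeq P_2\succeq\dots\succeq P^*$; see [7] and [8, Lemma 5].

We say that $K_1$ is *$\rho$-robust* if it is stabilizing and $\|\mathcal T(K_1)\|_{\mathcal H_\infty}<\rho$. Every admissible gain is $\rho$-robust for some $\rho<1$. Define
$$N_\varepsilon=\min\{i:\ P_i\preceq(1+\varepsilon)P^*\},$$
$$\nu=\|Q^{-1/2}P^*Q^{-1/2}\|,\qquad \kappa=\nu\,\frac{\det P_1}{\det P^*}.$$
These quantities do not depend on the state coordinates. If $\operatorname{Tr}(P_1-P^*)\le h$, then
$$\log\kappa\le\log\det(Q^{-1}P_1)\le n\log\frac{\operatorname{Tr}P^*+h}{\lambda_{\min}(Q)}.$$

**Problem 1.** Determine the growth of $\mathcal N(n,\rho,\bar\kappa,\varepsilon)$, the supremum of $N_\varepsilon$ over all plants with $n$ states and all $\rho$-robust initial gains with $\kappa\le\bar\kappa$.

## III. Convergence Analysis for the Outer Loop

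The first theorem holds for every plant. Its proof is in Appendix B.

**Theorem 1.** *Let $0<\rho<1$, let $K_1$ be $\rho$-robust, and let $\Gamma$ be given by (2). For every $\varepsilon\in(0,1]$,*
$$N_\varepsilon\le3+\Gamma\Big(9\log\kappa+30n\log\Gamma+3\log\frac3\varepsilon\Big).\tag{5}$$

It follows that
$$P_i-P^*\preceq3\kappa^3\Gamma^{10n}e^{-(i-3)/(3\Gamma)}P^*$$
whenever the scalar factor is at most one. Conditioning enters the prefactor, while the time constant $3\Gamma$ depends only on $n$ and $\rho$.

The proof has two parts. First, after the game is recentred at its saddle point, the initial closed loop has squared norm below $1-\Gamma^{-2}$. Second, a margin $\delta$ in the recentred game forces a potential to fall by a multiple of $\sqrt\delta$ per iteration. The argument does not require compact sublevel sets, which matters because the cost can stay bounded at the boundary of $\mathcal W$ [7], [11].

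## IV. A Matching Lower Bound

### A. Construction of the Plant

For $0<r<\rho$ and small $\omega>0$, let
$$\begin{gathered}A=\operatorname{diag}(\lambda_1,\dots,\lambda_n),\qquad \lambda_k=1+\omega^k\ \ (k<n),\qquad\lambda_n=1,\\ B=(1,\dots,1)^T,\qquad D=(d_1,\dots,d_n)^T,\qquad d_k=(-1)^kr,\qquad Q=qI.\end{gathered}\tag{6}$$
The plant consists of an integrator and $n-1$ unstable modes on separated time scales. On every mode, the disturbance is weaker than the control by the factor $r$.

Stabilizing the faster modes changes this balance. In the limit $q\to0$ and then $\omega\to0$, each of them adds $2\operatorname{artanh}r$ to the inverse hyperbolic tangent of the disturbance-to-control ratio seen by the integrator. That ratio becomes $\tanh((2n-1)\operatorname{artanh}r)$. The two players then have almost equal authority over the last mode, and the disturbance offsets most of each policy improvement.

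### B. Worst-Case Iteration Count

The following theorem and corollary are proved in Appendix C.

**Theorem 2.** *Let $n\ge1$, $0<\rho<1$ and $0<\bar\alpha<\Gamma/(\Gamma+1)$. There are $r$, $\omega$, a gain $K_1$ and a constant $c_0$, all independent of $q$, such that the plant (6) has the following properties for every sufficiently small $q>0$:*

1. *$K_1$ is $\rho$-robust and $\kappa\le c_0q^{-2}$.*
2. *$N_\varepsilon\ge\dfrac{\log(1/q)}{2\log(1/\bar\alpha)}$ for every $\varepsilon\in(0,1]$.*
3. *$\operatorname{Tr}(P_{i+1}-P^*)>\bar\alpha\operatorname{Tr}(P_i-P^*)$ for some $i$.*

**Corollary 1.** *For all $n\ge1$, $\rho\in(0,1)$ and $\varepsilon\in(0,1]$,*
$$\frac\Gamma4\le\liminf_{\bar\kappa\to\infty}\frac{\mathcal N(n,\rho,\bar\kappa,\varepsilon)}{\log\bar\kappa}\le\limsup_{\bar\kappa\to\infty}\frac{\mathcal N(n,\rho,\bar\kappa,\varepsilon)}{\log\bar\kappa}\le9\Gamma.$$

The constants are absolute, so the corollary is sharp in both parameters. For fixed $\rho$, the exponential growth in $n$ has base exactly $(1+\rho)/(1-\rho)$. For fixed $n$ and $\rho\to1$, the order is $(1-\rho)^{-(n-1/2)}$. The time constant stays bounded as $n$ grows if and only if $\rho=O(1/n)$.

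## V. Examples

### A. Size of the Time Constant

The table gives rounded values of (2).

| $\Gamma_n(\rho)$ | $n=1$ | $n=2$ | $n=4$ | $n=10$ |
|---|---|---|---|---|
| $\rho=0.1$ | 1.01 | 1.05 | 1.26 | 3.44 |
| $\rho=0.5$ | 1.15 | 2.69 | 23.4 | $1.7\times10^4$ |
| $\rho=0.9$ | 2.29 | 41.4 | $1.5\times10^4$ | $7.0\times10^{11}$ |

For instance, there is a ten-state plant, with an initial controller of norm below $\gamma/2$, for which (1) requires $\alpha(h)>0.9999$.

### B. A Scalar Plant

Let $\gamma_\infty$ be the infimum of $\|\mathcal T(K)\|_{\mathcal H_\infty}$ over stabilizing gains. A small value of $\gamma_\infty$ alone does not give a bound logarithmic in $\kappa$.

**Proposition 1.** *Let $0<a\le1/2$, $A=1-a$, $B=D=1$, $Q=a^3$ and $K_1=1/4$. Then $K_1\in\mathcal W$, $\gamma_\infty\le\sqrt a$, and for every $\varepsilon\in(0,1]$,*
$$N_\varepsilon\ge(32a)^{-1/2}\ge\kappa^{1/6}/6.$$

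*Proof.* The gain $K=0$ has norm $\sqrt a$. The gain $K_1$ is stabilizing and has norm $\sqrt{a^3+1/16}/(a+1/4)<1$. Here $K_{i+1}=AP_i$ and $P^*=Q/(1-A^2)\le a^2$. Equation (4a) becomes
$$(1-A^2)P_{i+1}-Q=\frac{A^2(P_i-P_{i+1})^2}{1-P_{i+1}}.$$
Thus $(P_i-P_{i+1})^2\le8aP_{i+1}$, which gives $\sqrt{P_i}-\sqrt{P_{i+1}}\le\sqrt{2a}$. Since $P_1\ge1/16$ and $P_{N_\varepsilon}\le2a^2$, we obtain $N_\varepsilon-1\ge(32a)^{-1/2}-\sqrt a$. Finally, $\kappa=P_1/Q\le a^{-3}$. ∎

## VI. Conclusion

For a $\rho$-robust initial gain, the worst-case time constant of the exact outer loop is of order $\cosh((2n-1)\operatorname{artanh}\rho)$. Global linear convergence can therefore be made explicit, but a fixed margin does not give a time constant that is polynomial in the state dimension.

The lower bound is asymptotic in the condition number, and we have not estimated how small $q$ must be as a function of $n$. The best constant in Corollary 1 and the effect of a truncated inner loop also remain open.

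## Appendix A: Auxiliary Results

Write $G=BB^T$, $H=DD^T$, $J=G-H$ and $x^+=Ax+Bu+Dw$. Define
$$\mathcal L_P(x,u,w)=|x|_Q^2+|u|^2-|w|^2+|x^+|_P^2-|x|_P^2.$$
We have $|\xi|^2_{U(P)}=\max_w(|\xi+Dw|_P^2-|w|^2)$, so $U$ is monotone and $U(P)\succeq P$. Equation (4a) says that $\max_w\mathcal L_{P_i}(x,-K_ix,w)=0$. Equation (4b) says that $-K_{i+1}x$ minimizes $\max_w\mathcal L_{P_i}(x,\cdot,w)$.

For $P\succeq0$ with $D^TPD\prec I$, the Riccati map is
$$\mathcal R(P)=Q+A^TP(I+JP)^{-1}A.$$
Put $F_i=A-BK_i$ and $S_i=I+B^TU_iB$. Completing the square in $u$ gives
$$\mathcal R(P_i)=Q+K_{i+1}^TK_{i+1}+F_{i+1}^TU_iF_{i+1},\tag{A.1}$$
$$P_i-\mathcal R(P_i)=(K_i-K_{i+1})^TS_i(K_i-K_{i+1}).\tag{A.2}$$
These are algebraic consequences of (4) and remain valid for $Q=0$.

**Lemma 1** (Strict bounded real lemma; see [7, Lemma 2.7], [8, Lemma 2]). *Let $g>0$. A matrix $F$ is stable and $\|C(zI-F)^{-1}D\|_{\mathcal H_\infty}<g$ if and only if some $\Pi\succ0$ satisfies*
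$$|Cx|^2+|Fx+Dw|_\Pi^2<g^2|w|^2+|x|_\Pi^2\quad\text{for all }(x,w)\ne0.$$

Summing along trajectories in (3) also shows that, for $K\in\mathcal W$ and $\Pi\succeq0$,
$$\mathcal L_\Pi(x,-Kx,w)\le0\ \text{ for all }x,w\quad\Longrightarrow\quad P_K\preceq\Pi.\tag{A.3}$$

The next lemma recentres the game. Suppose that $P^\circ\succeq0$ satisfies $D^TP^\circ D\prec I$ and solves $P=\mathcal R(P)$ for a state weight $Q^\circ\succeq0$. Let $K^\circ$ be the gain obtained from $P^\circ$ by (4b). Define
$$S_u=I+B^TU(P^\circ)B,\qquad S_w=I-D^TP^\circ D,$$
$$\tilde u=S_u^{1/2}(u+K^\circ x),\qquad\tilde w=S_w^{-1/2}(w-D^TP^\circ x^+),\tag{A.4}$$
$$\tilde A=(I+JP^\circ)^{-1}A,\qquad\tilde B=(I-HP^\circ)^{-1}BS_u^{-1/2},\qquad\tilde D=DS_w^{-1/2}.$$

**Lemma 2.** *We have $x^+=\tilde Ax+\tilde B\tilde u+\tilde D\tilde w$ and, for every symmetric $X$,*
$$\mathcal L_{P^\circ+X}(x,u,w)=|x|^2_{Q-Q^\circ}+|\tilde u|^2-|\tilde w|^2+|x^+|_X^2-|x|_X^2.\tag{A.5}$$
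*The sequences $X_i=P_i-P^\circ$ and $\tilde K_i=S_u^{1/2}(K_i-K^\circ)$ satisfy (4) for the data $(\tilde A,\tilde B,\tilde D,Q-Q^\circ)$.*

*Proof.* Let $\xi=Ax+Bu$. Then $\tilde w=S_w^{1/2}(w-S_w^{-1}D^TP^\circ\xi)$, so $x^+=(I-HP^\circ)^{-1}\xi+\tilde D\tilde w$. The state equation follows from $A-BK^\circ=(I+GU(P^\circ))^{-1}A$ and $(I+GU(P^\circ))(I-HP^\circ)=I+JP^\circ$.

Completing squares gives
$$|x^+|^2_{P^\circ}-|w|^2=|\xi|^2_{U(P^\circ)}-|\tilde w|^2,\qquad |x|^2_{Q^\circ}+|u|^2+|\xi|^2_{U(P^\circ)}=|x|^2_{P^\circ}+|\tilde u|^2,$$
and hence (A.5). For fixed $(x,u)$, the map $w\mapsto\tilde w$ is an affine bijection. For fixed $x$, so is $u\mapsto\tilde u$. The strictly concave maximization and strictly convex minimization that define (4) are therefore preserved. ∎

Below, a tilde on $G,H,J,U,S,F$ or $\mathcal R$ refers to the recentred data.

## Appendix B: Proof of Theorem 1

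Recentre at $P^\circ=P^*$, with $Q^\circ=Q$. The new state weight is zero, and $X_1\succeq X_2\succeq\dots\succeq0$. Put
$$\sigma=\operatorname{artanh}\rho,\qquad\tilde\rho=\tanh((2n-1)\sigma),\qquad\delta=1-\tilde\rho^2=\Gamma^{-2}.$$
We first bound the loss of margin caused by recentring.

**Lemma 3.** *The matrix $\tilde F_1=\tilde A-\tilde B\tilde K_1$ is stable, and $\Phi(z)=-\tilde K_1(zI-\tilde F_1)^{-1}\tilde D$ satisfies $\|\Phi\|_{\mathcal H_\infty}<\tilde\rho$.*

*Proof.* Since $\rho$ can be decreased slightly, it suffices to prove the nonstrict bound.

*Step 1: a family of storage functions.* Take $\Pi$ from Lemma 1 for $\mathcal T(K_1)$ at level $\rho$. Then $D^T\Pi D\preceq\rho^2I$, and $P^*\preceq P_1\preceq\Pi$ by (A.3). The eigenvalues of $P^*\Pi^{-1}$ lie in $(0,1]$. Call the largest one $p$.

For $\tau\in(\rho^2,1)$, set
$$X=\Pi/\tau-P^*\succ0,\qquad Z=X^{-1},\qquad c=1-\rho^2/\tau.$$
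Divide the bounded real inequality by $\tau$ and use (A.5). Under $\tilde u=-\tilde K_1x$, this gives
$$|\tilde u|^2+|x^+|_X^2+c|w|^2<|\tilde w|^2+|x|_X^2\qquad\text{for }(x,\tilde w)\neq0.\tag{B.1}$$
Taking $\tilde w=0$ proves stability. The inequality extends to complex vectors.

*Step 2: a bound at one frequency.* Fix $|z|=1$ and a complex vector $e$. Define $\lambda$ by $\tilde F_1^T\lambda-\tilde K_1^Te=\bar z\lambda$, so that $\tilde D^T\lambda=\Phi(z)^\dagger e$. Put $s=|e|^2-|\tilde D^T\lambda|^2$. Neither $\lambda$ nor $s$ depends on $\tau$.

For an arbitrary vector $\eta$, choose $x=\bar zZ\lambda$ and $\tilde w=\tilde D^T\lambda+S_w^{1/2}\eta$, and let $f=x^+-Z\lambda$. Then
$$\lambda^\dagger x^++e^\dagger\tilde u=|\lambda|_Z^2+(\tilde D^T\lambda)^\dagger\tilde w.$$
Expanding $|f|_X^2+|\tilde u-e|^2$ and applying (B.1) yields
$$s\ge|f|_X^2+c|w|^2-|\eta|^2_{S_w}.$$
By (A.4), $w-D^TP^*f=\zeta+S_w\eta$, where
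$$\zeta=D^T(I+P^*Z)\lambda=D^T(I-\tau P^*\Pi^{-1})^{-1}\lambda.$$
Two completions of squares give
$$|f|_X^2+c|w|^2\ge2\operatorname{Re}\eta^\dagger(w-D^TP^*f)-|\eta|^2/c-|P^*D\eta|_Z^2.$$
Consequently $s\ge2\operatorname{Re}\eta^\dagger\zeta-|\eta|_\Xi^2$, where
$$\Xi=(1/c-1)I+D^T(P^*+P^*ZP^*)D.$$
Since $P^*+P^*ZP^*\preceq\frac p{1-\tau p}\Pi$, we have $\Xi\preceq\beta I$ with
$$\beta=\frac{\rho^2}{\tau-\rho^2}+\frac{\rho^2p}{1-\tau p}=\frac{\rho^2(1-\rho^2p)}{(\tau-\rho^2)(1-\tau p)}.$$
The choice $\eta=\zeta/\beta$ gives $|\zeta|^2\le\beta s$.

*Step 3: extrapolation to $\tau=0$.* The vector polynomial
$$\pi(\tau)=\tilde D^T\operatorname{adj}(I-\tau P^*\Pi^{-1})\lambda$$
has degree at most $n-1$, and $\pi(0)=\Phi(z)^\dagger e$. On $(\rho^2,1)$ it equals $\det(I-\tau P^*\Pi^{-1})S_w^{-1/2}\zeta$. The determinant lies in $(0,1-\tau p]$, and $S_w\succeq(1-\rho^2p)I$. Hence $|\pi(\tau)|^2\le\rho^2s/(\tau-\rho^2)$.

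With $\theta=\sqrt{(\tau-\rho^2)/(1-\rho^2)}$, and by continuity at $\tau=1$, this reads
$$|\pi(\tau)|\le\sqrt s\,\sinh\sigma/\theta,\qquad\rho^2<\tau\le1.$$

Let $T_{2n-1}$ be the Chebyshev polynomial of degree $2n-1$. It is odd, so $\chi(\tau)=T_{2n-1}(\theta)/\theta$ is a polynomial of degree $n-1$ in $\tau$. It has $n$ extremal points $1=\theta_0>\dots>\theta_{n-1}>0$ with $T_{2n-1}(\theta_k)=(-1)^k$. Let $\tau_k$ be the corresponding values of $\tau$, and let $\ell_k$ be their Lagrange basis.

All nodes are positive, so the numbers $\ell_k(0)$ alternate in sign. Therefore
$$|\pi(0)|\le\sqrt s\,\sinh\sigma\sum_k\frac{|\ell_k(0)|}{\theta_k}=\sqrt s\,\sinh\sigma\,|\chi(0)|=\sqrt s\,\sinh((2n-1)\sigma).$$
The last equality uses $\theta=\mathrm i\sinh\sigma$ at $\tau=0$. Substituting $s=|e|^2-|\pi(0)|^2$ gives $|\Phi(z)^\dagger e|\le\tilde\rho|e|$. ∎

The next lemma supplies the two matrices that define the potential.

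**Lemma 4.** *There is $V\succ0$ such that*
$$V\succeq\tilde H,\qquad X_1\preceq(1-\delta)V^{-1},\qquad\tilde AV\tilde A^T-\tilde J\preceq V-\delta\tilde G.\tag{B.2}$$
*Moreover, $W=(P^*)^{-1}$ satisfies*
$$(1+1/\nu)\tilde AW\tilde A^T+\tilde J\preceq W.\tag{B.3}$$

*Proof.* Apply Lemma 1 to $\Phi$ at level $\tilde\rho$, obtaining $\tilde\Pi$. By (A.5) and (A.3), $X_1\preceq\tilde\Pi$. Set $V=\tilde\rho^2\tilde\Pi^{-1}$, which gives the middle inequality in (B.2).

The map $(x,\tilde w)\mapsto(x^+,\tilde u)$ is a contraction from the squared norm $|x|^2_{V^{-1}}+|\tilde w|^2$ to $|x^+|^2_{V^{-1}}+|\tilde u|^2/\tilde\rho^2$. Its adjoint is a contraction for the dual norms:
$$|\tilde F_1^T\lambda-\tilde K_1^Te|_V^2+|\tilde D^T\lambda|^2\le|\lambda|_V^2+\tilde\rho^2|e|^2.$$
The choices $e=0$ and $e=-\tilde B^T\lambda$ give the other two inequalities in (B.2).

Let $\Lambda=W+J=(U^*)^{-1}+G\succ0$. The definitions and the matrix inversion lemma give
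$$\tilde A=W\Lambda^{-1}A,\qquad\tilde G=W(U^*-\Lambda^{-1})W,\qquad\tilde H=W(U^*-P^*)W.$$
Thus $\tilde J=W-W\Lambda^{-1}W$. The Riccati equation gives
$$A^T\Lambda^{-1}A=P^*-Q\preceq(1-1/\nu)P^*\preceq(1+1/\nu)^{-1}P^*.$$
It follows that $(1+1/\nu)AWA^T\preceq\Lambda$. Congruence by $W\Lambda^{-1}$ proves (B.3). ∎

For $0\preceq X\prec V^{-1}$, define
$$\varphi(X)=\log\det(I+WX)-\log\det(I-VX).$$
The summands $\log\det(I+WX)$ and $-\log\det(I-VX)$ are nonnegative and increasing in $X$, and the second is convex. Put
$$\hat X_i=\tilde{\mathcal R}(X_i),\qquad m_i=\log\det\tilde S_i,$$
$$a_i=\varphi(X_i)-\varphi(X_{i+1}),\qquad b_i=m_i-m_{i+1}.$$
By (A.1), (A.2) and monotonicity of $\tilde U$, we have $X_{i+1}\preceq\hat X_i\preceq X_i$. The numbers $m_i,a_i,b_i$ are nonnegative.

The next two lemmas bound the decrease of $\varphi$ under the Riccati map from below and from above.

**Lemma 5.** *Let $\hat e_i$ be the largest eigenvalue of $W\hat X_i$. Then*
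$$\varphi(X_i)-\varphi(\hat X_i)\ge\log\det(I+\delta\tilde B^T\tilde U_i\tilde B)+\log\Big(1+\frac{\hat e_i}{\nu(1+\hat e_i)}\Big).\tag{B.4}$$
*The first term on the right is at least $\max\{\delta m_i,\ m_i+n\log\delta\}$.*

*Proof.* Drop the index. By (B.2),
$$I-X^{1/2}\tilde HX^{1/2}\succeq I-X^{1/2}VX^{1/2}\succ0.$$
Hence $\Delta=\det(I+\tilde JX)$ is positive. For symmetric $M$, Sylvester's determinant identity gives
$$\Delta\det(I+M\hat X)=\det\big(I+X^{1/2}(\tilde AM\tilde A^T+\tilde J)X^{1/2}\big).$$

Take $M=(1+1/\nu)W$ and then $M=-V$. In both cases, Lemma 4 compares two positive definite matrices, and we obtain
$$\Delta\det(I+(1+1/\nu)W\hat X)\le\det(I+WX),$$
$$\Delta\det(I-V\hat X)\ge\det(I-VX+\delta\tilde GX)\ge\det(I-VX)\det(I+\delta\tilde B^T\tilde U\tilde B).$$
The last step uses $X(I-VX)^{-1}\succeq X(I-\tilde HX)^{-1}=\tilde U$.

Divide these inequalities and take logarithms. In the ratio $\det(I+(1+1/\nu)W\hat X)/\det(I+W\hat X)$, every eigenvalue contributes a factor of at least one. Keeping the largest gives (B.4).

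The final claim follows from $1+\delta y\ge\max\{(1+y)^\delta,\delta(1+y)\}$ for $y\ge0$, since $\tilde B^T\tilde U\tilde B$ has rank at most $n$. ∎

**Lemma 6.** *If $a_i\le1/3$ and $b_i\le1/3$, then $\varphi(X_{i+1})-\varphi(\hat X_{i+1})\le2a_ib_i$.*

*Proof.* Write
$$F=\tilde F_{i+1},\qquad\Theta=\tilde U_i-\tilde U_{i+1}\succeq0,\qquad Y=X_i-X_{i+1},\qquad E=X_{i+1}-\hat X_{i+1}.$$
Equation (4b) gives $\tilde K_{i+1}=\tilde B^T\tilde U_iF$, and therefore $\tilde S_{i+1}(\tilde K_{i+1}-\tilde K_{i+2})=\tilde B^T\Theta F$. By (A.2),
$$E=F^T\Theta\tilde B\tilde S_{i+1}^{-1}\tilde B^T\Theta F.$$
The nonzero eigenvalues of $\Theta^{1/2}\tilde B\tilde S_{i+1}^{-1}\tilde B^T\Theta^{1/2}$ are those of $\tilde S_{i+1}^{-1}\tilde S_i-I$. They are at most $\mu=e^{b_i}-1$. Using (A.1), we conclude that
$$0\preceq E\preceq\mu F^T\Theta F=\mu(\hat X_i-X_{i+1})\preceq\mu Y.\tag{B.5}$$
Note that $\mu\le1.2b_i\le0.4$.

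Split $a_i=a'+a''$ according to the two summands of $\varphi$. The second summand is convex, and its gradient $\nabla$ at $X_{i+1}$ is positive semidefinite. Its decrease from $X_{i+1}$ to $\hat X_{i+1}$ is thus at most
$$\operatorname{Tr}(\nabla E)\le\mu\operatorname{Tr}(\nabla Y)\le\mu a''.$$

For the first summand, let $y_k\ge0$ be the eigenvalues of $P_{i+1}^{-1}Y$. Then $\sum_k\log(1+y_k)=a'\le1/3$, so $y_k\le1.2\log(1+y_k)\le0.4$. By (B.5), its decrease is
$$-\log\det(I-P_{i+1}^{-1}E)\le-\sum_k\log(1-\mu y_k)\le1.2\mu\sum_ky_k\le1.2^2\mu a'.$$
The total is at most $1.2^3a_ib_i\le2a_ib_i$. ∎

**Proof of Theorem 1.** Define
$$\Psi_i=\varphi(X_i)+m_i+\log(1+3\nu m_i/\varepsilon).$$
All three terms are nonnegative and nonincreasing in $i$. We claim that
$$P_{i+2}\not\preceq(1+\varepsilon)P^*\quad\Longrightarrow\quad\Psi_i-\Psi_{i+1}\ge\frac1{3\Gamma}.\tag{B.6}$$

This is immediate if $a_i\ge1/(3\Gamma)$ or $b_i\ge1/3$. Otherwise Lemma 6 applies. Since $\hat X_{i+1}\succeq X_{i+2}$, we have $\hat e_{i+1}>\varepsilon$. The last term of (B.4), at index $i+1$, is then at least $\log(1+\varepsilon/(2\nu))\ge\varepsilon/(3\nu)$. Lemmas 5 and 6 give
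$$\Gamma^{-2}\Big(m_{i+1}+\frac\varepsilon{3\nu}\Big)\le2a_ib_i\le\frac{2b_i}{3\Gamma}.$$
The third term of $\Psi$ therefore decreases by
$$\log\Big(1+\frac{b_i}{m_{i+1}+\varepsilon/(3\nu)}\Big)\ge\log\Big(1+\frac3{2\Gamma}\Big)\ge\frac1{3\Gamma}.$$
This proves (B.6), and summation gives $N_\varepsilon\le3+3\Gamma\Psi_1$.

Let $L=\log(\det P_1/\det P^*)$. By (B.2), $\varphi(X_1)\le L+2n\log\Gamma$. By Lemma 5, $m_1\le\varphi(X_1)+2n\log\Gamma$. Hence
$$\Psi_1\le\varphi(X_1)+2m_1+\log\frac{3\nu}\varepsilon\le3\log\kappa+10n\log\Gamma+\log\frac3\varepsilon,$$
which proves (5). ∎

## Appendix C: Proof of Theorem 2

Consider the plant (6). A subscript $0$ on a matrix denotes its leading $(n-1)\times(n-1)$ block. For $n=1$, statements about this block are vacuous.

We will use the following limit twice. For $k,l<n$, as $\omega\to0$,
$$\frac{\omega^{(k+l)/2}}{\lambda_k\lambda_l-1}\longrightarrow\begin{cases}1/2,&k=l,\\0,&k\ne l.\end{cases}\tag{C.1}$$

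We begin with the initial gain.

**Lemma 7.** *For small $\omega$, there are $K_1$ and $\Pi\succ0$, independent of $q$, with $D^T\Pi D<\rho^2$, such that $K_1$ is $\rho$-robust and $P_1\preceq\Pi$ for all small $q$. Moreover, every admissible $K$ satisfies*
$$(P_K)_{kk}\ge\lambda_k^2-1,\qquad k<n.\tag{C.2}$$

*Proof.* Let $c=(1-r^2/\rho^2)/2>0$. For $(k,l)\ne(n,n)$, set
$$Z_{kl}=\frac{1-d_kd_l/\rho^2-c\,\mathbf 1_{k=l}}{\lambda_k\lambda_l-1},$$
and let $Y=Z-H/\rho^2$. By (C.1), congruence of $Y_0$ by $\operatorname{diag}(\omega^{k/2})$ gives a matrix tending to $(c/2)I$. Thus $Y_0\succ0$ for small $\omega$. Choose $Z_{nn}$ large enough that $Y\succ0$. Entrywise,
$$Y+G-AZA=\operatorname{diag}(c,\dots,c,2c)\succ0.$$

Put $\Pi=Z^{-1}$ and $K_1=B^T(Y+G)^{-1}A$. Positivity of $Y$ gives $D^T\Pi D<\rho^2$. For $u=-K_1x$ and $x\ne0$,
$$\max_w\big(u^2+|x^+|_\Pi^2-\rho^2w^2\big)=u^2+|Ax+Bu|^2_{Y^{-1}}=|Ax|^2_{(Y+G)^{-1}}<|x|_\Pi^2.$$
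The strict inequality persists when $q|x|^2$ is added for small $q$. Lemma 1 and (A.3) prove the first assertion.

For (C.2), take $x_0=e_k$ and $w=0$ in (3). Stability forces $1+\sum_{t\ge0}\lambda_k^{-t-1}u_t=0$. The Cauchy–Schwarz inequality then gives $\sum_tu_t^2\ge\lambda_k^2-1$. ∎

Next we solve the limiting problem $q=0$. Define
$$Z^\circ=\Big[\frac{1-d_kd_l}{\lambda_k\lambda_l-1}\Big]_{k,l<n},\qquad P^\circ=\operatorname{diag}\big((Z^\circ)^{-1},0\big).$$
By (C.1), $Z^\circ\succ0$ for small $\omega$, and $P^\circ\to0$ as $\omega\to0$. In particular, $D^TP^\circ D<1$ for small $\omega$.

**Lemma 8.** *For small $\omega$, $P^\circ$ is the only solution of $P=AP(I+JP)^{-1}A$ with $P\succeq0$, $D^TPD<1$ and $P_{kk}>0$ for all $k<n$.*

*Proof.* Let $P$ be such a solution. We have
$$P(I+JP)^{-1}=P^{1/2}(I+P^{1/2}JP^{1/2})^{-1}P^{1/2},$$
and the middle factor is positive definite. Hence $\ker P$ is $A$-invariant. The eigenvalues of $A$ are distinct, so the kernel is spanned by coordinate vectors. It is therefore $\{0\}$ or $\operatorname{span}(e_n)$.

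If $P$ were invertible, then $P^{-1}+J=AP^{-1}A$. The $(n,n)$ entry would give $1-r^2=0$, which is false. Thus $P=\operatorname{diag}(P_0,0)$ with $P_0\succ0$. For matrices of this form, the equation is equivalent to $P_0^{-1}+J_0=A_0P_0^{-1}A_0$. Its unique solution is $P_0^{-1}=Z^\circ$. ∎

From now on, recentre at this $P^\circ$, with $Q^\circ=0$. The data $\tilde A,\tilde B,\tilde D$ do not depend on $q$, and the recentred state weight is $qI$.

**Lemma 9.** *The number $1$ is a simple eigenvalue of $\tilde A$, with right eigenvector $e_n$. Let $v$ be the left eigenvector with $v_n=1$, and put $b=v^T\tilde B$ and $d=v^T\tilde D$. For small $\omega$ we have $b\ne0$, and*
$$\lim_{\omega\to0}|d/b|=\tanh\big((2n-1)\operatorname{artanh}r\big).$$

*Proof.* Since $P^\circ e_n=0$, we have $\tilde Ae_n=e_n$. The leading block of $\tilde A$ is $Z^\circ A_0^{-1}(Z^\circ)^{-1}$, whose eigenvalues are $1/\lambda_k<1$. This proves simplicity.

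Let $z=A^{-1}v$, so that $z_n=1$. The eigenvector equation is $(A-I)z=P^\circ Jz$. Multiplying its first $n-1$ rows by $Z^\circ$ gives
$$\sum_{l=1}^n(1-d_kd_l)\frac{\lambda_l(\lambda_k-1)}{\lambda_k\lambda_l-1}z_l=0,\qquad k<n.$$
As $\omega\to0$, the fraction tends to $0$ for $l<k$, to $1/2$ for $l=k$, and to $1$ for $l>k$. The limiting system for $z_1,\dots,z_{n-1}$ is triangular and nonsingular. Thus $z$ converges to the solution $\bar z$ of
$$\tfrac12(1-d_k^2)\bar z_k+\sum_{l>k}(1-d_kd_l)\bar z_l=0\quad(k<n),\qquad\bar z_n=1.$$

Put $h_k^\pm=\sum_{l\ge k}(1\pm d_l)\bar z_l$. The last equation says that
$$\bar z_k=-\frac{h_{k+1}^+}{1+d_k}-\frac{h_{k+1}^-}{1-d_k},\qquad\text{so}\qquad h_k^\pm=-\frac{1\pm d_k}{1\mp d_k}\,h_{k+1}^\mp.$$
Starting from $h_n^\pm=1\pm d_n$, downward induction shows that $h_k^+$ and $h_k^-$ are nonzero with the same sign, and that
$$\log(h_k^+/h_k^-)=(-1)^k\big(4(n-k)+2\big)\operatorname{artanh}r.$$
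Finally, $v\to\bar z$, $\tilde B\to B$ and $\tilde D\to D$. Hence $b\to(h_1^++h_1^-)/2\neq0$ and $d\to(h_1^+-h_1^-)/2$, which gives the limit. ∎

Define
$$\alpha=\frac1{1+\sqrt{1-d^2/b^2}}.$$
Letting $\omega\to0$ and then $r\to\rho$ makes $\alpha$ tend to $\Gamma/(\Gamma+1)$. **Fix $r$ and $\omega$ so that Lemmas 7–9 apply and $\bar\alpha<\alpha<1$.** Fix $K_1$ and $\Pi$ from Lemma 7.

The next lemma shows that the iterates approach $P^\circ$ without losing the cost of the last mode in finitely many steps.

**Lemma 10.** *As $q\to0$, $P^*\to P^\circ$. Every sequence $q\to0$ has a subsequence along which $P_i\to\bar P_i$ for all $i$, where $\bar P_i\succ0$ and $\lim_{i\to\infty}\bar P_i=P^\circ$.*

*Proof.* All cost matrices involved lie in the compact set $\{0\preceq P\preceq\Pi\}$, on which $U$ and the update (4b) are continuous. By (C.2) and Lemma 8, every limit point of $P^*$ equals $P^\circ$.

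A diagonal argument gives limits $(\bar P_i,\bar K_i)$ satisfying (4) with $Q=0$. The matrices $\bar P_i$ decrease in $i$. Their limit solves the Riccati equation and obeys (C.2), so it is also $P^\circ$.

It remains to prove positivity. If $\bar P_jx=0$, then (4a) gives $\bar K_jx=0$ and $\bar P_jAx=0$. By (C.2), a singular $\bar P_j$ must therefore have kernel $\operatorname{span}(e_n)$, with $\bar K_je_n=0$. This is impossible for $j=1$, because $K_1$ is stabilizing.

Suppose that $P=\bar P_i\succ0$ and $\bar K_{i+1}e_n=0$, and write $U=U(P)$. Then $B^TUe_n=0$ by (4b), and $\mathcal R(P)e_n=AUe_n$ by (A.1). In the chain
$$\mathcal R(P)\preceq P\preceq U,$$
the outer matrices therefore have the same $(n,n)$ entry. It follows that $\mathcal R(P)e_n=Pe_n=Ue_n$. Hence $APe_n=Pe_n$, so $Pe_n$ is a multiple of $e_n$. Now $B^TPe_n=0$ forces $Pe_n=0$, a contradiction. Induction completes the proof. ∎

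Put $t_i=(P_i)_{nn}=(X_i)_{nn}>0$. The last lemma identifies its rate of decrease.

**Lemma 11.** *Let $\eta>0$ be sufficiently small, and consider any admissible outer-loop sequence for (6). If $i\ge2$,*
$$\|X_{i-1}\|,\ \|X_i\|,\ \|X_{i+1}\|\le\eta,\qquad\text{and}\qquad q\le\eta t_i^2,$$
*then $t_{i+1}/t_i=\alpha+O(\eta)$. The threshold for $\eta$ and the implied constant depend only on $\tilde A,\tilde B,\tilde D$.*

*Proof.* Let $j\in\{i,i+1\}$ and $k_j=\tilde K_je_n$. We have
$$\tilde K_j=O(\eta),\qquad\tilde U_j=(I+O(\eta))X_j,\qquad\tilde F_je_n=e_n-\tilde Bk_j.$$
Applying the recentred equation (4a) to $e_n$ gives
$$(I-\tilde A^T)X_je_n=O\big(q+\eta|k_j|+\eta|X_je_n|\big).$$
The matrix $I-\tilde A^T$ annihilates $v$ and is injective on vectors whose last coordinate is zero. The vector $X_je_n-t_jv$ is of this kind. Since $t_j\le t_i\le\eta\le1$, absorbing the last error term yields
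$$X_je_n=t_jv+O\big(\eta(|k_j|+t_i)\big).\tag{C.3}$$
The same estimate holds for $\tilde U_je_n$.

After cancellation of $t_j$, the $(n,n)$ entry of (4a) is
$$0=q+\tilde S_jk_j^2-2k_j\tilde B^T\tilde U_je_n+\frac{(\tilde D^TX_je_n)^2}{1-\tilde D^TX_j\tilde D}.$$
Substituting (C.3) gives
$$k_j^2-2bk_jt_j+d^2t_j^2=O\big(\eta(k_j^2+t_i^2)\big).\tag{C.4}$$
For $j=i$, this implies $k_i=O(t_i)$. Equations (4b) and (C.3) then give
$$k_{i+1}=\tilde S_i^{-1}\tilde B^T\tilde U_ie_n=bt_i+O(\eta t_i).$$

Insert this into (C.4) with $j=i+1$. The ratio $\vartheta=t_{i+1}/t_i\in[0,1]$ satisfies
$$1-2\vartheta+(d/b)^2\vartheta^2=O(\eta).$$
The polynomial on the left vanishes at $\alpha$. Its derivative on $[0,1]$ is at most $-2(1-d^2/b^2)<0$. Therefore $\vartheta=\alpha+O(\eta)$. ∎

**Proof of Theorem 2.** Robustness of $K_1$ is part of Lemma 7. Since $P^*\succeq qI$ and $P^*$ tends to a matrix of rank $n-1$, its determinant is at least a positive constant times $q$. Also $\nu\le\|\Pi\|/q$ and $\det P_1\le\det\Pi$. This proves statement 1.

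Choose $\alpha'\in(\bar\alpha,\alpha)$. Fix $\eta$ so small that the ratio in Lemma 11 lies in $(\alpha',1)$. The constant sequence $P_i=P^*$ has ratio one, and $\|P^*-P^\circ\|\le\eta$ for small $q$. It must therefore violate the remaining hypothesis of that lemma:
$$t^*:=(P^*)_{nn}<\sqrt{q/\eta}.\tag{C.5}$$

Suppose that statement 2 or statement 3 fails along a sequence $q\to0$. Pass to a subsequence from Lemma 10, and choose $i_0\ge2$ with $\|\bar P_{i_0-1}-P^\circ\|<\eta$. For all $i\ge i_0-1$,
$$P^*-P^\circ\preceq X_i\preceq P_{i_0-1}-P^\circ.$$
Thus $\|X_i\|\le\eta$ for all these indices once $q$ is small. Moreover, $t_{i_0}\to\bar t:=(\bar P_{i_0})_{nn}>0$. Lemma 11 gives
$$t_{i+1}\ge\alpha't_i\qquad\text{whenever }i\ge i_0\text{ and }t_i\ge\sqrt{q/\eta}.\tag{C.6}$$

For every $\varepsilon\le1$, (C.5) gives $t_{N_\varepsilon}\le2t^*<2\sqrt{q/\eta}$. By (C.6), reaching this level requires
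$$N_\varepsilon\ge\frac{\frac12\log(1/q)-O(1)}{\log(1/\alpha')},$$
uniformly in $\varepsilon$. Since $\alpha'>\bar\alpha$, statement 2 holds for all small $q$ in the subsequence.

If statement 3 failed along the subsequence, then for every $j\ge0$ we would have
$$t_{i_0+j}-t^*\le\operatorname{Tr}(P_{i_0+j}-P^*)\le\bar\alpha^{\,j}\operatorname{Tr}\Pi.$$
Fix $j$ and let $q\to0$. By (C.5) and (C.6), $(\alpha')^j\bar t\le\bar\alpha^{\,j}\operatorname{Tr}\Pi$. This is false for large $j$. Hence neither statement can fail along a sequence $q\to0$. ∎

**Proof of Corollary 1.** The upper bound follows from (5). For the lower bound, apply Theorem 2 with $q=(c_0/\bar\kappa)^{1/2}$. The lower limit is then at least $1/(4\log(1/\bar\alpha))$. Let $\bar\alpha\uparrow\Gamma/(\Gamma+1)$ and use $\log(1+1/\Gamma)\le1/\Gamma$. ∎

## References

[1] D. L. Kleinman, "On an iterative technique for Riccati equation computations," *IEEE Trans. Autom. Control*, vol. 13, 1968.

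[2] G. Hewer, "An iterative technique for the computation of the steady state gains for the discrete optimal regulator," *IEEE Trans. Autom. Control*, vol. 16, 1971.

[3] C.-H. Guo and P. Lancaster, "Analysis and modification of Newton's method for algebraic Riccati equations," *Math. Comp.*, vol. 67, pp. 1089–1105, 1998.

[4] D. H. Jacobson, "Optimal stochastic linear systems with exponential performance criteria and their relation to deterministic differential games," *IEEE Trans. Autom. Control*, vol. 18, 1973.

[5] K. Glover and J. C. Doyle, "State-space formulae for all stabilizing controllers that satisfy an $H_\infty$-norm bound and relations to risk sensitivity," *Systems Control Lett.*, vol. 11, 1988.

[6] T. Başar and P. Bernhard, *$H^\infty$-Optimal Control and Related Minimax Design Problems*, 2nd ed. Birkhäuser, 1995.

[7] K. Zhang, B. Hu, and T. Başar, "Policy optimization for $\mathcal H_2$ linear control with $\mathcal H_\infty$ robustness guarantee: Implicit regularization and global convergence," arXiv:1910.09496.

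[8] L. Cui, T. Başar, and Z.-P. Jiang, "Robust reinforcement learning for risk-sensitive linear quadratic Gaussian control," arXiv:2212.02072.

[9] L. Cui and L. Molu, "Robust policy optimization in continuous-time mixed $\mathcal H_2/\mathcal H_\infty$ stochastic control," arXiv:2209.04477.

[10] A. Lanzon, Y. Feng, B. D. O. Anderson, and M. Rotkowitz, "Computing the positive stabilizing solution to algebraic Riccati equations with an indefinite quadratic term via a recursive method," *IEEE Trans. Autom. Control*, vol. 53, pp. 2280–2291, 2008.

[11] C.-F. Pai, Y. Watanabe, Y. Tang, and Y. Zheng, "Policy optimization of mixed $\mathcal H_2/\mathcal H_\infty$ control: Benign nonconvexity and global optimality," arXiv:2603.04843.

[12] J. C. Doyle, K. Glover, P. P. Khargonekar, and B. A. Francis, "State-space solutions to standard $H_2$ and $H_\infty$ control problems," *IEEE Trans. Autom. Control*, vol. 34, 1989.

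[13] J. J. Levin, "On the matrix Riccati equation," *Proc. Amer. Math. Soc.*, vol. 10, 1959.

[14] T. J. Rivlin, *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

[15] K. Glover, "All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds," *Int. J. Control*, vol. 39, 1984.
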